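\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\xst}{x^{\star}}
\newcommand{\nust}{\nu^{\ast}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\uv}{\mathbf{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{Arbitrarily Small Noise Makes the\\ Latent Variational Optimizer Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent variational framework of Casgrain (2019) defines a stochastic optimizer as a critical point of an expected action, and bounds its excess risk by $e^{-\beta_t}$ times a noise term. We show that this bound is attained, and that it can diverge however small the noise is. For Gaussian location problems with a smooth, even, strictly convex loss of subquadratic growth, the action has exactly one critical point on every horizon. Its excess risk grows at least like $e^{+\beta_t}$. For losses growing like $\|x\|^q$ with $1\le q<2$, the sharp order is $e^{q\beta_t/(2-q)}$, and other smooth convex losses make the divergence arbitrarily fast. For the pseudo-Huber loss we find the excess risk and the noise term to leading order. Neither depends on the noise level.
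\end{abstract}

\section{Introduction}

Many optimization algorithms have continuous-time limits which make an action functional stationary. \citet{wwj} showed that, for a convex loss $f$, stationary paths of the Bregman action approach the minimum at the rate $e^{-\beta_t}$, where $\beta$ is a schedule chosen by the user. \citet{casgrain} carried this principle over to stochastic optimization by treating $f$ as a latent random function, seen only through noisy gradients. Critical points of the expected action then solve a forward-backward stochastic differential equation (FBSDE), and Theorem~4.2 of that paper states that
\begin{equation}\label{eq:source}
R_t:=\E[f(X_t)-f(\xst)]=O\big(e^{-\beta_t}\max\{1,Q_t\}\big).
\end{equation}
Here $Q_t$ is the expected quadratic variation of the rescaled martingale part of the solution. It is interpreted there as a penalty which scales with the gradient noise, but it is not estimated. The natural way to improve \eqref{eq:source} would be to bound $Q_t$ in terms of the noise level, and so obtain an explicit rate.

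To see why this fails, consider estimating the mean of Gaussian data with the pseudo-Huber loss $\ell(x;z)=(1+\|x-z\|^2)^{1/2}$. Take Nesterov's schedule $e^{\beta_t}=(1+t)^2$ on a horizon $[0,T]$, with the endpoint penalty specified in Section~\ref{sec:model}. For every positive noise level, the FBSDE turns out to have exactly one solution, and
\[
R_t=\frac{(1+T)^2-(1+t)^2}{2}+O\Big(\frac{(1+T)^2}{1+t}\Big).
\]
Halfway through the run, the excess risk is of order $T^2$, where the noiseless theory suggests $T^{-2}$. An optimizer that never moves has bounded excess risk.

This paper shows that such behavior holds for a whole class of losses. The loss enters the running cost with a negative sign, so the action is smallest on paths which travel far from the optimum and come back. In the noiseless theory this is harmless, since one is free to follow a saddle point of the action. We prove that noise removes every saddle point and leaves only the minimizer.

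\subsection{Related Work}

The closest work is that of \citet{zod}. They show that on a deterministic quadratic loss, Nesterov's path becomes a saddle point of the action on long horizons, and that the action is then unbounded below. Their result leaves that path stationary and convergent, so it does not limit a bound such as \eqref{eq:source}. We obtain lower bounds on the risk of \emph{every} critical point. The perturbation used for Theorem~\ref{thm:min} is a variant of their triangular one. \citet{ck} and \citet{tzen} give other variational principles, in which the loss is a cost. \citet{kb} prove upper bounds for accelerated dynamics driven forward by a prescribed noise. We know of no earlier lower bound on $R_t$ or $Q_t$ for the optimizer of \citet{casgrain}.

It is classical that non-degenerate noise can force uniqueness for an FBSDE. We use the decoupling field method of \citet{mpy} and \citet{delarue}; see also \citet{mwzz}. After the change of variables in Section~\ref{sec:model}, that theory already gives existence and uniqueness when the gradient of the loss is bounded. Our proof also covers unbounded gradients of sublinear growth. It balances local Lipschitz constants against tail probabilities, a device familiar from \citet{bahlali}. \citet{dft} exhibit a mean-field game in which vanishing noise discards one of three deterministic equilibria. \citet{deh} show that stationary feedback controls are optimal under verification hypotheses, and \citet{bai} exploit the convexity of stochastic control problems in the law of the path.

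\subsection{Contribution}

We give a class of convex problems satisfying the hypotheses of \eqref{eq:source} on which the optimality FBSDE is uniquely solvable for all hyperparameters, although the action need not be convex. We prove that the solution diverges under every non-decreasing schedule which satisfies the scaling conditions and has $\beta_t\to\infty$, whatever the endpoint penalty. We determine the order of divergence for power losses, and its leading constant for the pseudo-Huber loss. In the latter case an explicit form of \eqref{eq:source} holds with asymptotic equality. Hence the dependence of \eqref{eq:source} on $Q_t$ cannot be weakened, and $Q_t$ need not become small with the noise.

\subsection{Paper Structure}

Section~\ref{sec:model} defines the model. Section~\ref{sec:min} bounds from below the risk of any minimizer of the action. Section~\ref{sec:crit} shows that there are no other critical points and derives the rates. Section~\ref{sec:exact} gives exact asymptotics and treats gradients sampled at discrete times. All proofs are in the appendices.

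\section{A Location Model for Stochastic Optimization}\label{sec:model}

Given a filtration $\F$, let $\A$ be the Hilbert space of progressively measurable controls with $\|\nu\|_\A^2=\E\int_0^T\|\nu_t\|^2dt<\infty$. A control defines the optimizer $X_t=X_0+\int_0^t\nu_u\,du$, with $X_0\in\R^d$. Up to an additive constant, the expected action is\footnote{The displayed Lagrangian in \citet{casgrain} has no factor $e^{\alpha_t}$ on the potential. The Euler--Lagrange equation and convergence proof of that paper include it, as do \citet{wwj}, and we follow them.}
\begin{equation}\label{eq:action}
\J(\nu)=\E\Big[\int_0^Te^{\alpha_t+\gamma_t}\big(D_h(X_t+e^{-\alpha_t}\nu_t,X_t)-e^{\beta_t}f(X_t)\big)dt+e^{\delta_T}f(X_T)\Big],
\end{equation}
where $D_h$ is the Bregman divergence of a convex function $h$, and $\alpha,\beta,\gamma\in C^1$. The \emph{scaling conditions}, to which we add monotonicity of $\beta$, are
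\begin{equation}\label{eq:scaling}
\dot\gamma_t=e^{\alpha_t},\qquad 0\le\dot\beta_t\le e^{\alpha_t}.
\end{equation}
We call the hyperparameters \emph{standard} if, in addition, $\beta=\gamma$, $\gamma_0=0$, $\delta_T=2\beta_T$ and $X_0=0$. Nesterov's schedule is the case $e^{\alpha_t}=2/(1+t)$.

We now define the \emph{location model}. Take $h(x)=\frac12\|x\|^2$ and the sample loss $\ell(x;z)=\rho(x-z)$. Here $\rho:\R^d\to\R$ is smooth, even and strictly convex, with
\begin{equation}\label{eq:growth}
\sup_x\|\nabla^2\rho(x)\|<\infty,\qquad \|\nabla\rho(x)\|=o(\|x\|)\quad\text{as }\|x\|\to\infty.
\end{equation}
The main examples are $\rho_q(x)=(1+\|x\|^2)^{q/2}$ for $1\le q<2$. Fix $\sigma,\varsigma>0$, draw $\theta\sim\N(0,\varsigma^2I)$, and let the data stream be
\[
dz_t=(\theta-z_t)\,dt+\sqrt2\,\sigma\,dW_t,\qquad z_0\mid\theta\sim\N(\theta,\sigma^2I),
\]
with $W$ an independent Brownian motion. Given $\theta$, each $z_t$ has law $\N(\theta,\sigma^2I)$. The latent loss and the noisy gradient are
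\[
f(x)=F(x-\theta),\quad F=\rho*\N(0,\sigma^2I),\qquad g_t=\nabla\rho(X_t-z_t).
\]
Thus $f$ is smooth and convex with $\xst=\theta$, the process $g$ is a continuous semimartingale, and $\nabla\rho(x-z_t)$ is an unbiased estimate of $\nabla f(x)$.

Since $\nabla\rho$ is injective, knowing $X_t$ and $g_t$ amounts to knowing $X_t$ and $z_t$. We therefore take $\F$ to be the augmented filtration of $z$, which does not depend on the control. Theorem~\ref{thm:unique} confirms that, at the critical point, $g$ alone generates $\F$.

By the Kalman--Bucy filter, the law of $\theta$ given $\F_t$ is $\N(\thh_t,v_tI)$, where $v_0^{-1}=\varsigma^{-2}+\sigma^{-2}$ and
\begin{equation}\label{eq:filter}
\frac1{v_t}=\frac1{v_0}+\frac{t}{2\sigma^2},\qquad
\thh_t=(\K z)_t:=\frac{v_t}{2\sigma^2}\Big(z_0+z_t+\int_0^tz_u\,du\Big).
\end{equation}
Moreover $d\thh_t=a_t\,dB_t$, where $a_t=v_t/(\sqrt2\sigma)>0$ and $B$ is an $\F$-Brownian motion. Put
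\[
Z_t=X_t-\thh_t,\quad F_t=F*\N(0,v_tI),\quad m_t=e^{\gamma_t-\alpha_t},\quad k_t=e^{\alpha_t+\beta_t+\gamma_t},\quad c=e^{\delta_T}.
\]
Conditioning on $\F_t$ inside \eqref{eq:action} gives
\begin{equation}\label{eq:reduced}
\J(\nu)=\E\Big[\int_0^T\Big(\frac{m_t}2\|\nu_t\|^2-k_tF_t(Z_t)\Big)dt+cF_T(Z_T)\Big],\qquad dZ_t=\nu_t\,dt-a_t\,dB_t.
\end{equation}
Although $X$ is differentiable, the state $Z$ which the action depends on is a non-degenerate diffusion. The gradient of $\J$ in $\A$ is
\begin{equation}\label{eq:grad}
\nabla\J(\nu)_t=m_t\nu_t-p_t,\qquad p_t=\E\Big[\int_t^Tk_u\nabla F_u(Z_u)\,du-c\nabla F_T(Z_T)\,\Big|\,\F_t\Big].
\end{equation}
So $\nu$ is a critical point exactly when, for some martingale $\M$ with $\M_0=p_0$,
\begin{equation}\label{eq:fbsde}
p_t=m_t\nu_t,\qquad dp_t=-k_t\,\E[\nabla f(X_t)|\F_t]\,dt+d\M_t,\qquad p_T=-c\,\E[\nabla f(X_T)|\F_T].
\end{equation}
This is the FBSDE of \citet[Theorem 4.1]{casgrain}.

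\begin{remark}\label{rem:cold}
All results below also hold for the cold start $z_0=0$, under which $\F_0$ is trivial and the gradients are asymptotically unbiased. The only change in the proofs is that $v_0=\varsigma^2$.
\end{remark}

\section{Minimizers of the Expected Action}\label{sec:min}

Our first bound is not restricted to the location model. Call $[t_1,t_2]\subset[0,T]$ a \emph{window} if $e^{\gamma_{t_2}}=4e^{\gamma_{t_1}}$. For Nesterov's schedule this means that $1+t$ doubles. The average excess risk on a window is
\[
\bar R=\frac1{3e^{\gamma_{t_1}}}\int_{t_1}^{t_2}R_t\,d(e^{\gamma_t}).
\]
Fix a unit vector $\uv$, and measure the growth of the loss by
\[
\Gamma(r)=\E\Big[\inf_x\frac{f(x+r\uv)+f(x-r\uv)}2-f(\xst)\Big]\ge0.
\]

\begin{theorem}[Risk of a Minimizer]\label{thm:min}
Let $\F$ be any fixed filtration, let $h$ be convex with $L$-Lipschitz gradient, and assume \eqref{eq:scaling}. Let $f$ be a random loss whose gradient has a deterministic Lipschitz constant, with a minimizer $\xst$ such that $f(\xst)$ and $\|\xst\|^2$ are integrable. If $\nu$ minimizes $\J$ over $\A$, then on every window
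\[
\bar R\ \ge\ \sup_{r\ge0}\Big\{\frac{\Gamma(r)}{12}-Le^{-\beta_{t_1}}r^2\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:min}.\end{proof}

The right side does not involve the horizon, the endpoint penalty, the initial point or the quality of the observations. It increases with $\beta$, the parameter that is meant to speed up convergence.

\section{Critical Points of the Expected Action}\label{sec:crit}

The bound \eqref{eq:source} concerns critical points, and one might hope to escape Theorem~\ref{thm:min} by choosing a saddle point. The next result rules this out.

\begin{theorem}[Noise Selects the Minimizer]\label{thm:unique}
In the location model, for all $T$, $X_0$, $\alpha,\beta,\gamma$ and $\delta_T$, the action has exactly one critical point $\nust\in\A$. It is the global minimizer of $\J$, and the gradients $g$ observed along it generate $\F$ up to null sets. If $\nabla\rho$ is bounded, there is also a constant $C$, depending on the model and the hyperparameters, such that
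\begin{equation}\label{eq:errorbound}
\|\nu-\nust\|_\A\le C\,\|\nabla\J(\nu)\|_\A\qquad\text{for all }\nu\in\A.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

The growth condition \eqref{eq:growth} enters as follows. If the loss is truncated at radius $n$, then \eqref{eq:errorbound} holds with a constant $e^{o(n^2)}$. A critical point leaves the ball of radius $n$ with probability $e^{-\Omega(n^2)}$, which is small enough to absorb that constant.

\subsection{Expected Rates of Divergence}

\begin{theorem}[Divergence Rate]\label{thm:rate}
In the location model, assume \eqref{eq:scaling}, and consider the unique solution of \eqref{eq:fbsde}.
\begin{enumerate}
\item[(i)] There are $c_1=c_1(\rho)>0$ and $C_1=C_1(\rho,\sigma)$ such that $\bar R\ge c_1e^{\beta_{t_1}}-C_1$ on every window.
\item[(ii)] If $\rho=\rho_q$ with $1\le q<2$, then on every window
\[
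\bar R\ \ge\ \frac1{24}\Big(\frac{e^{\beta_{t_1}}}{24}\Big)^{q/(2-q)}-\frac{1+d\sigma^2}{12}.
\]
The exponent is sharp. For standard hyperparameters, $R_t\le Ce^{q\beta_t/(2-q)}$ on the window ending at $T$, with $C=C(q,d,\sigma,\varsigma)$.
\item[(iii)] For every continuous increasing $\Psi:(0,\infty)\to[1,\infty)$, there is a loss $\rho$ on $\R$ as in Section~\ref{sec:model}, with $0<\rho''\le1$, such that $\bar R\ge\Psi(e^{\beta_{t_1}})$ on every window for which $\beta_{t_1}$ exceeds a constant depending on $\Psi$ and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

These problems are statistically easy. Since $\E\|\thh_t-\theta\|^2=d\,v_t=O(1/t)$ and $F$ is smooth, the admissible control $\nu_t=\thh_t-X_t$ has $R_t=O(1/t)$. The divergence comes from the variational principle.

\begin{remark}
The noiseless limit is discontinuous. If $\sigma=\varsigma=0$ and $X_0=0$, the optimizer starts at the optimum, and $\nu=0$ is a critical point with zero excess risk. For any $\sigma,\varsigma>0$, the only critical point obeys Theorem~\ref{thm:rate}, whose leading terms involve neither parameter.
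\end{remark}

\section{Exact Asymptotics and Discrete Observations}\label{sec:exact}

\subsection{Sharpness of the Noise Term}

For standard hyperparameters, the noise term of \eqref{eq:source} is
\[
Q_t=\E\Big[\|\M_0\|^2+\int_{(0,t]}e^{-2\gamma_u}\,d[\M]_u\Big].
\]
This is the expected quadratic variation of $e^{-\gamma}\M$, with its initial value included. Under the cold start of Remark~\ref{rem:cold}, the solution in the next theorem has $\M_0=0$, so that this convention plays no role.

\begin{theorem}[Exact Asymptotics]\label{thm:exact}
Take $\rho=\rho_1$, standard hyperparameters and $0<\sigma,\varsigma\le1$. The unique solution of \eqref{eq:fbsde} has the following properties, with constants depending only on $d$.
\begin{enumerate}
\item[(i)] For all $t\in[0,T]$,
\[
\E\Big|f(X_t)-f(\xst)-\tfrac12\big(e^{\beta_T}-e^{\beta_t}\big)\Big|\le Ce^{\beta_T-\beta_t/2}.
\]
\item[(ii)] For all $t\in[0,T]$, $\ R_t\le R_0+\frac12e^{-\beta_t}Q_t$.
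\item[(iii)] At the time $t$ with $e^{\beta_t}=\frac12e^{\beta_T}$, as $\beta_T\to\infty$,
\[
R_t=\tfrac14e^{\beta_T}\big(1+O(e^{-\beta_T/2})\big),\qquad Q_t=\tfrac14e^{2\beta_T}\big(1+O(e^{-\beta_T/5})\big).
\]
In particular, the ratio of the two sides of (ii) tends to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Part (ii) is the Lyapunov estimate behind \eqref{eq:source}, with the observable point $X_0$ as comparator. Part (iii) shows that its constant $\frac12$ is optimal, and that $Q_t$ in \eqref{eq:source} cannot be replaced by any function which is $o(Q_t)$. The estimates are uniform in $\sigma$ and $\varsigma$. On a fixed long horizon, $Q_t$ therefore stays of order $e^{2\beta_T}$ as both tend to zero.

\subsection{Gradients Sampled at Discrete Times}

Suppose that gradients are evaluated only at multiples of $\epsilon$, so that the available information is $\F^\epsilon_t=\sigma(z_{j\epsilon}:j\epsilon\le t)$. The state is then no longer a diffusion, and we do not claim uniqueness. Still, on a fine grid no critical point stays away from the divergent one.

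\begin{proposition}\label{prop:discrete}
In the location model with $\nabla\rho$ bounded, fix the horizon and the hyperparameters. If $\nu^\epsilon$ is any critical point of $\J$ among $\F^\epsilon$-adapted controls, then $\|\nu^\epsilon-\nust\|_\A\to0$ as $\epsilon\to0$. Its excess risk converges to that of $\nust$, uniformly on $[0,T]$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:discrete}.\end{proof}

\section{Discussion and Future Research Directions}

In the location model, making the expected action stationary is the same as minimizing it, and the minimizer moves far from the optimum. The bound \eqref{eq:source} is then of the right order, but it does not give convergence. By Theorem~\ref{thm:rate}(iii), convexity, smoothness and small noise do not even limit the order of divergence.

Our lower bounds concern the path of the optimizer, as \eqref{eq:source} does. They say nothing against the single point $X_T$, which the endpoint penalty controls directly. They also do not apply to the algorithms recovered in Section~5 of \citet{casgrain}, where the law of $\nabla f(X_t)$ is prescribed independently of the control.

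Theorem~\ref{thm:min} allows general priors and mirror maps, whereas Theorem~\ref{thm:unique} uses a Gaussian location structure and Euclidean geometry. We leave open whether noise removes the saddle points for non-quadratic $h$, or for gradients observed in additive white noise. In the first case the state $(X,\thh)$ is a degenerate diffusion. In the second, the filtration generally depends on the control.

\begin{thebibliography}{99}
\bibitem[Bahlali(2001)]{bahlali} K.~Bahlali. Backward stochastic differential equations with locally Lipschitz coefficient. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 333:481--486, 2001.
\bibitem[Bai et~al.(2026)]{bai} Y.~Bai, L.-P.~Chaintron, Z.~Ren and S.~Wang. Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487, 2026.
\bibitem[Casgrain(2019)]{casgrain} P.~Casgrain. A latent variational framework for stochastic optimization. \emph{NeurIPS}, 2019. arXiv:1905.01707.
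\bibitem[Casgrain and Kratsios(2021)]{ck} P.~Casgrain and A.~Kratsios. Optimizing optimizers: Regret-optimal gradient descent algorithms. \emph{COLT}, 2021. arXiv:2101.00041.
\bibitem[Delarue(2002)]{delarue} F.~Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.}, 99:209--286, 2002.
\bibitem[Delarue and Foguen Tchuendom(2020)]{dft} F.~Delarue and R.~Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, 130, 2020. arXiv:1808.09137.
\bibitem[Domingo-Enrich and Han(2026)]{deh} C.~Domingo-Enrich and J.~Han. Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580, 2026.
\bibitem[Krichene and Bartlett(2017)]{kb} W.~Krichene and P.~L.~Bartlett. Acceleration and averaging in stochastic mirror descent dynamics. arXiv:1707.06219, 2017.
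\bibitem[Ma et~al.(1994)]{mpy} J.~Ma, P.~Protter and J.~Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields}, 98:339--359, 1994.
\bibitem[Ma et~al.(2015)]{mwzz} J.~Ma, Z.~Wu, D.~Zhang and J.~Zhang. On well-posedness of forward-backward SDEs: a unified approach. \emph{Ann. Appl. Probab.}, 25:2168--2214, 2015.
\bibitem[Tzen et~al.(2023)]{tzen} B.~Tzen, A.~Raj, M.~Raginsky and F.~Bach. Variational principles for mirror descent and mirror Langevin dynamics. arXiv:2303.09532, 2023.
\bibitem[Wibisono et~al.(2016)]{wwj} A.~Wibisono, A.~C.~Wilson and M.~I.~Jordan. A variational perspective on accelerated methods in optimization. \emph{Proc. Natl. Acad. Sci.}, 113, 2016. arXiv:1603.04245.
\bibitem[Zhang et~al.(2021)]{zod} P.~Zhang, A.~Orvieto and H.~Daneshmand. Rethinking the variational interpretation of Nesterov's accelerated method. arXiv:2107.05040, 2021.
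\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:min}}\label{app:min}

Use $s=e^{\gamma_t}$ as the time variable, so that $ds=e^{\alpha_t+\gamma_t}dt$. We write $X(s)$ for a process in this time and use a prime for $d/ds$. Put
\[
Y=X+e^{-\alpha}\nu=X+sX'=(sX)'.
\]
As observed by \citet{wwj}, $D_h(Y,X)=h(Y)-(s\,h(X))'$. Hence
\[
\J(\nu)=\E\int\big(h(Y)-e^\beta f(X)\big)\,ds+(\text{terms depending only on }X_0\text{ and }X_T).
\]
Let $s_1=e^{\gamma_{t_1}}$ and $b=e^{\beta_{t_1}}$. Let $\psi$ be the continuous function which vanishes outside $[s_1,4s_1]$, equals $r$ on $[2s_1,3s_1]$, and is linear in between. Integration by parts gives
\[
\int((s\psi)')^2ds=\int s^2\psi'^2\,ds=\tfrac{44}3r^2s_1.
\]
The paths $X\pm\psi\uv$ come from controls $\nu^\pm\in\A$ and have the same endpoints as $X$. Since $h(y+y_1)+h(y-y_1)-2h(y)\le L\|y_1\|^2$, minimality gives
\[
0\le\J(\nu^+)+\J(\nu^-)-2\J(\nu)\le\tfrac{44}3Lr^2s_1-2\int_{s_1}^{4s_1}e^\beta\big(\Gamma(\psi)-R\big)\,ds.
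\]
By \eqref{eq:scaling}, $b\le e^\beta\le4b$ on the window. As $R$ and $\Gamma$ are non-negative,
\[
12\,b\,s_1\bar R\ \ge\ \int_{s_1}^{4s_1}e^\beta R\,ds\ \ge\ b\,s_1\Gamma(r)-\tfrac{22}3Lr^2s_1.
\]
Dividing by $12bs_1$ proves the theorem. \qed

\section{Proofs Relating to Theorem~\ref{thm:unique}}\label{app:unique}

For a family of functions $\Phi=(\Phi_t)_{t\le T}$, let $\J^\Phi$ be the functional \eqref{eq:reduced} with $\Phi_t$ in place of $F_t$. Its gradient is given by \eqref{eq:grad} with the same replacement. In this appendix, $C$ is a changing constant which may depend on the model and the hyperparameters, but not on $\Phi$ or on the truncation level $n$. We write $\|\cdot\|_2$ for the norm in $L^2(\mathbb P)$.

\begin{lemma}\label{lem:error}
Let $\Phi$ be continuous, and let $t\mapsto\nabla\Phi_t$ be continuous into $C^j_b$ for every $j$. Suppose that $\|\nabla\Phi\|\le G$ and $\|\nabla^2\Phi\|\le\Lambda$, and put $H=1+\Lambda+G^2$. Then $\J^\Phi$ has a minimizer of the form $\nu^\Phi_t=-w_t(Z_t)/m_t$, where $\|\nabla w_t\|_\infty\le CH$. Moreover, every $\nu\in\A$, with its state $Z$, satisfies
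\begin{equation}\label{eq:stab}
\|\nu+w(Z)/m\|_\A+\|\nu-\nu^\Phi\|_\A\le e^{CH}\|\nabla\J^\Phi(\nu)\|_\A.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The decoupling field.} Let $P_{t,u}$ be convolution with $\N(0,(\int_t^ua^2)I)$. Since $a$ is bounded below on $[0,T]$,
\begin{equation}\label{eq:heat}
\|\nabla P_{t,u}\varphi\|_\infty\le C(u-t)^{-1/2}\|\varphi\|_\infty.
\end{equation}
Consider the equation
\begin{equation}\label{eq:mild}
w_t=\nabla V_t,\qquad V_t=cP_{t,T}\Phi_T-\int_t^TP_{t,u}\Big(\frac{\|w_u\|^2}{2m_u}+k_u\Phi_u\Big)du,
\end{equation}
for $w$ continuous in time with values in the space of vector fields whose derivatives up to order three are bounded and uniformly continuous. By \eqref{eq:heat}, the contraction principle gives a unique solution near $T$, which extends backwards as long as its $C^3$ norm stays bounded. The product estimate $\big\|\,\|w\|^2\big\|_{C^3}\le C\|w\|_\infty\|w\|_{C^3}$ and Gronwall's inequality with kernel $(u-t)^{-1/2}$ show that it is enough to bound $\|w\|_\infty$.

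On the interval of existence, $V$ is a classical solution of
\begin{equation}\label{eq:hjb}
\partial_tV+\frac{a_t^2}2\Delta V=\frac{\|\nabla V\|^2}{2m_t}+k_t\Phi_t,\qquad V_T=c\Phi_T.
\end{equation}
Differentiate \eqref{eq:hjb} in space. If $dZ=\nu\,dt-a\,dB$, It\^o's formula then gives
\begin{equation}\label{eq:ito}
dw_t(Z_t)=\Big[\nabla w_t(Z_t)\Big(\nu_t+\frac{w_t(Z_t)}{m_t}\Big)+k_t\nabla\Phi_t(Z_t)\Big]dt-a_t\nabla w_t(Z_t)\,dB_t.
\end{equation}
Apply this to the Lipschitz feedback $\nu=-w(Z)/m$ started at $Z_t=x$. We get
\[
w_t(x)=\E\Big[c\nabla\Phi_T(Z_T)-\int_t^Tk_u\nabla\Phi_u(Z_u)\,du\Big].
\]
Hence $\|w\|_\infty\le CG$, and $w$ exists on all of $[0,T]$.

\textbf{Its Lipschitz constant.} Let $H_0=\sup_t\|\nabla w_t\|_\infty<\infty$. For $\tau>0$ and $\bar t=\min\{t+\tau,T\}$,
\[
w_t=P_{t,\bar t}\,w_{\bar t}-\int_t^{\bar t}P_{t,u}\big(m_u^{-1}\nabla w_u\,w_u+k_u\nabla\Phi_u\big)du.
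\]
The gradient of the first term is at most $c\Lambda$ if $\bar t=T$, and at most $CG\tau^{-1/2}$ otherwise. By \eqref{eq:heat}, there is therefore a constant $C'$ with
\[
H_0\le C'(\Lambda+G\tau^{-1/2})+C'\sqrt\tau\,G(H_0+1).
\]
Taking $\sqrt\tau=1/(2C'(1+G))$ gives $H_0\le CH$.

\textbf{Optimality.} By \eqref{eq:hjb} and It\^o's formula, every $\nu\in\A$ satisfies
\[
\J^\Phi(\nu)=\E V_0(Z_0)+\E\int_0^T\frac{\|U_t\|^2}{2m_t}dt,\qquad U_t:=m_t\nu_t+w_t(Z_t).
\]
So the feedback control $\nu^\Phi$, for which $U=0$, is a minimizer.

\textbf{The error bound.} Let $\nu\in\A$, let $p$ be as in \eqref{eq:grad} for $\Phi$, and put $D_t=p_t+w_t(Z_t)$. Then $D_T=0$ and $U=D+\nabla\J^\Phi(\nu)$. The drift of $p$ cancels the term $k\nabla\Phi$ in \eqref{eq:ito}, so
\[
D_t=-\E\Big[\int_t^Tm_u^{-1}\nabla w_u(Z_u)U_u\,du\,\Big|\,\F_t\Big].
\]
Thus $\|D_t\|_2\le CH\int_t^T(\|D_u\|_2+\|\nabla\J^\Phi(\nu)_u\|_2)\,du$. Gronwall's inequality, applied backwards, gives $\|U\|_\A\le e^{CH}\|\nabla\J^\Phi(\nu)\|_\A$. Finally, the states of $\nu$ and $\nu^\Phi$ differ by $\int_0^t(\nu-\nu^\Phi)$, so
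\[
\|\nu_t-\nu^\Phi_t\|\le C\|U_t\|+CH\int_0^t\|\nu_u-\nu_u^\Phi\|\,du.
\]
A second use of Gronwall's inequality gives \eqref{eq:stab}.
\end{proof}

\begin{lemma}\label{lem:tail}
Put $K=c+\int_0^Tk_t\,dt$, $\mu=\int_0^Tm_t^{-1}dt$ and $\varepsilon_0=1/(2K\mu)$. Suppose that $\|\nabla\Phi_t(x)\|\le\varepsilon_0\|x\|+C_0$. Then the state of any critical point of $\J^\Phi$ satisfies
\[
\sup_t\|Z_t\|\le C\big(1+C_0+\sup_t\|\thh_t\|\big)\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
Let $A_t=\E[\sup_{u\ge t}\|Z_u\|\mid\F_t]$, which is finite because $\nu\in\A$. By \eqref{eq:grad}, $\E[\|p_u\|\mid\F_t]\le K(\varepsilon_0A_t+C_0)$ for $u\ge t$. Since $\nu=p/m$ and the increments of $\thh$ after $t$ are independent of $\F_t$,
\[
A_t\le\|Z_t\|+\mu K(\varepsilon_0A_t+C_0)+C.
\]
As $\mu K\varepsilon_0=\frac12$, we obtain $A_t\le2\|Z_t\|+C(1+C_0)$. Hence $\|\nu_t\|\le C(1+C_0+\|Z_t\|)$ almost everywhere. Apply Gronwall's inequality pathwise to $Z_t=X_0+\int_0^t\nu_u\,du-\thh_t$.
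\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

The function $F_t$ is a Gaussian convolution of $\rho$ with variance at least $\sigma^2$. Its derivatives of each order $j\ge2$ are therefore bounded, $\partial_tF_t=\frac12\dot v_t\Delta F_t$, and $\nabla F_t-\nabla\rho$ is bounded. If $\nabla\rho$ is bounded, Lemma~\ref{lem:error} applies to $\Phi=(F_t)$ and gives \eqref{eq:errorbound}. We now prove the remaining claims for general $\rho$.

\textbf{Truncation.} Fix a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set
\[
\pi_n(x)=\chi(x/n)\,x,\qquad\Phi^n_t=F_t\circ\pi_n,\qquad\Phi^\infty_t=F_t,\qquad\J^n=\J^{\Phi^n}.
\]
We have $\|\pi_n(x)\|\le\min\{\|x\|,2n\}$, $\|\nabla\pi_n\|\le C$ and $\|\nabla^2\pi_n\|\le C/n$. By \eqref{eq:growth}, uniformly in $t$ and $1\le n\le\infty$,
\[
\|\nabla^2\Phi^n_t\|\le C,\qquad\|\nabla\Phi^n_t(x)\|\le\varepsilon_0\|x\|+C,
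\]
and $G_n:=\sup\|\nabla\Phi^n\|=o(n)$. For finite $n$, Lemma~\ref{lem:error} provides a field $w^n$ and a minimizer $\nu^n$, with $H=o(n^2)$.

Let $n\le n'\le\infty$ with $n$ finite, and let $\nu$ be any critical point of $\J^{n'}$. Put $Z^*=\sup_t\|Z_t\|$. Since $\thh$ is a Gaussian martingale, Lemma~\ref{lem:tail} gives $\mathbb P(Z^*>x)\le Ce^{-x^2/C}$, uniformly in $n'$. The functions $\Phi^n$ and $\Phi^{n'}$ agree on the ball of radius $n$, so
\[
\|\nabla\J^n(\nu)\|_\A=\|\nabla\J^n(\nu)-\nabla\J^{n'}(\nu)\|_\A\le C\big\|(1+Z^*)\mathbf 1_{\{Z^*>n\}}\big\|_2\le Ce^{-n^2/C}.
\]
Inserting this into \eqref{eq:stab} yields, uniformly in $n'$ and $\nu$,
\begin{equation}\label{eq:key}
\|\nu+w^n(Z)/m\|_\A+\|\nu-\nu^n\|_\A\le Ce^{o(n^2)-n^2/C}.
\end{equation}

\textbf{Existence and uniqueness.} Taking $\nu=\nu^{n'}$ in \eqref{eq:key} shows that $(\nu^n)$ is Cauchy. Let $\nust$ be its limit. The functionals $\J^n$ converge pointwise to $\J$ by dominated convergence. They are uniformly Lipschitz on bounded sets, since $\|\nabla\J^n(\nu)\|_\A\le C(1+\|\nu\|_\A)$. We may thus pass to the limit in $\J^n(\nu^n)\le\J^n(\nu)$, and find that $\nust$ minimizes $\J$. In particular it is a critical point. Taking $n'=\infty$ in \eqref{eq:key} shows that every critical point of $\J$ equals $\lim\nu^n=\nust$.

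\textbf{The filtration.} Let $X$ be the path of $\nust$ and put $y=X-z$. Then $y=(\nabla\rho)^{-1}(g)$ is adapted to $g$, and $Z=X-\K X+\K y$ by \eqref{eq:filter}. Let $\tilde X^n$ solve
\[
\frac{d}{dt}\tilde X^n_t=-m_t^{-1}w^n_t\big(\tilde X^n_t-(\K\tilde X^n)_t+(\K y)_t\big),\qquad\tilde X^n_0=X_0.
\]
This equation is causal, and is Lipschitz in the supremum norm with constant $o(n^2)$. So $\tilde X^n$ is adapted to $g$. By \eqref{eq:key}, $X$ solves the same equation up to a residual of size $Ce^{o(n^2)-n^2/C}$. Gronwall's inequality gives $\tilde X^n_t\to X_t$ in $L^2$. Thus $X$ and $z=X-y$ are adapted to the augmented filtration of $g$. Conversely, $g$ is $\F$-adapted by definition. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\textbf{Lower bounds.} Since $F$ is even and convex,
\[
\tfrac12F(x+r\uv)+\tfrac12F(x-r\uv)=\tfrac12F(r\uv+x)+\tfrac12F(r\uv-x)\ge F(r\uv).
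\]
Jensen's inequality gives $F\ge\rho$. With $b=e^{\beta_{t_1}}$, Theorems~\ref{thm:min} and~\ref{thm:unique} therefore imply
\begin{equation}\label{eq:lower}
\bar R\ge\frac{\rho(r\uv)-F(0)}{12}-\frac{r^2}b\qquad\text{for all }r\ge0.
\end{equation}

For (i), put $\kappa=\rho(\uv)-\rho(0)>0$. Then $\rho(r\uv)\ge\rho(0)+\kappa(r-1)$, and the choice $r=\kappa b/24$ gives the claim with $c_1=\kappa^2/576$.

For (ii), use $\rho_q(r\uv)\ge r^q$ and $F(0)\le1+d\sigma^2$, and choose $r^{2-q}=b/24$.

For (iii), put $r(b)=\sqrt{b\Psi(b)}$, which increases continuously to infinity. Choose a smooth even function $\varkappa:\R\to(0,1]$ which decreases to zero on $[0,\infty)$ so slowly that $\varkappa(r(b))\ge b^{-1/2}$ for large $b$. Define $\rho$ by $\rho''=\varkappa$ and $\rho(0)=\rho'(0)=0$. It satisfies the assumptions of Section~\ref{sec:model}, and $\rho(r)\ge\frac12\varkappa(r)r^2$. At $r=r(b)$, inequality \eqref{eq:lower} gives
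\[
\bar R\ge\big(\sqrt b/24-1\big)\Psi(b)-F(0)/12,
\]
which exceeds $\Psi(b)$ for large $b$.

\textbf{The upper bound in (ii).} Put $S=e^{\beta_T}$. For standard hyperparameters, $\J=\E\,\mathcal C(X)$, where in the time variable of Appendix~\ref{app:min}
\begin{equation}\label{eq:cost}
\mathcal C(X)=\int_1^S\Big(\frac{s^2}2\|X'\|^2-s\,f(X)\Big)ds+S^2f(X(S)),\qquad X(1)=0.
\end{equation}
The function $\rho_q^{1/q}$ is $1$-Lipschitz, and $(x_1+x_2)^q\le\frac32x_1^q+3x_2^q$ for $x_1,x_2\ge0$ by convexity. Averaging over the data, we obtain
\begin{equation}\label{eq:subadd}
f(x+y)\le\tfrac32f(x)+3\|y\|^q.
\end{equation}
For the minimizer, let $A=S^{-1}\E\int_1^Ss^2\|X'\|^2ds$. The Cauchy--Schwarz inequality gives $\E\|X(s)-X(S)\|^2\le AS/s$, and hence
\[
\E\int_1^Ss\,\|X(s)-X(S)\|^q\,ds\le A^{q/2}S^2.
\]
Insert \eqref{eq:subadd} into \eqref{eq:cost}, use $f\ge0$ and $\J(\nust)\le\J(0)\le S^2\E f(0)$, and divide by $S^2$:
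\[
\frac A{2S}+\frac14\E f(X(S))\le3A^{q/2}+\E f(0).
\]
It follows that $A\le CS^{2/(2-q)}$, and then that $\E f(X(S))\le CS^{q/(2-q)}$. For $s\ge S/4$, inequality \eqref{eq:subadd} now gives
\[
\E f(X(s))\le\tfrac32\E f(X(S))+3(4A)^{q/2}\le Cs^{q/(2-q)}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We keep the notation of \eqref{eq:cost}. Constants now depend only on $d$. The loss $f$ is $1$-Lipschitz, and
\begin{equation}\label{eq:zeta}
\big|f(x)-\|x\|\big|\le\zeta:=1+\sigma\sqrt d+\|\theta\|,\qquad\|\zeta\|_2\le C.
\end{equation}

\textbf{A pathwise identity.} Let $I(X)$ be the cost \eqref{eq:cost} with $\|\cdot\|$ in place of $f$, and define
\[
r_*(s)=\frac{(s-1)(S-s)}{2s}.
\]
This function is non-negative on $[1,S]$, vanishes at both ends, and satisfies $s^2r_*'=(S-s^2)/2$. For a path with $X(1)=0$, write
\[
r=\|X\|,\qquad\eta=r-r_*,\qquad\omega=\big(\|X'\|^2-r'^2\big)^{1/2}.
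\]
Expand $r'^2=(r_*'+\eta')^2$ and integrate the cross term by parts. Since $\eta(1)=0$ and $\eta(S)=\|X(S)\|$, we get
\begin{equation}\label{eq:identity}
I(X)=I(r_*\uv)+\frac12\int_1^Ss^2(\eta'^2+\omega^2)\,ds+\frac{S^2+S}2\,\|X(S)\|.
\end{equation}

\textbf{Proof of (i).} From now on $X$ is the path of $\nust$. By \eqref{eq:zeta}, $|\mathcal C-I|\le\frac32S^2\zeta$ on every path. Comparing $X$ with the admissible path $r_*\uv$ and using \eqref{eq:identity} gives
\begin{equation}\label{eq:close}
\E\int_1^Ss^2(\eta'^2+\omega^2)\,ds\le CS^2,\qquad\E\|X(S)\|\le C.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eta}
\|\eta(s)-\eta(S)\|_2\le CS/\sqrt s.
\end{equation}
Hence $\E|\eta(s)|\le CS/\sqrt s$. Part (i) follows from this, \eqref{eq:zeta}, and $|r_*(s)-(S-s)/2|\le S/(2s)$.

\textbf{Proof of (ii).} We have $Y=X+sX'=X+e^{-\gamma}p$. By \eqref{eq:fbsde} and $\dot\gamma=e^\alpha$,
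\[
dY_t=-e^{\alpha_t+\beta_t}\E[\nabla f(X_t)|\F_t]\,dt+e^{-\gamma_t}d\M_t.
\]
Let $N_t=\M_0+\int_0^te^{-\gamma_u}d\M_u$, so that $Q_t=\E\|N_t\|^2$. Write $\bar g_t=\E[\nabla f(X_t)|\F_t]$, which has norm at most $1$. In the time variable $s$,
\begin{equation}\label{eq:YN}
Y(s)=N(s)-\int_1^s\bar g(u)\,du.
\end{equation}
The processes $p$, $\M$ and $Y$ are bounded, by \eqref{eq:grad}. It\^o's formula and the tower property give
\[
0\le\tfrac12\E\|Y(s)\|^2=\tfrac12Q(s)-\E\int_1^s\langle\nabla f(X),Y\rangle\,du.
\]
By convexity,
\[
\big(s(f(X)-f(0))\big)'=f(X)-f(0)+\langle\nabla f(X),sX'\rangle\le\langle\nabla f(X),Y\rangle.
\]
Integrating and taking expectations yields $e^{\beta_t}(R_t-R_0)\le\frac12Q_t$, which is (ii).

\textbf{A second moment at the endpoint.} Assume $S\ge32$ and put $\lambda=S^{4/5}\le S/2$. Let $\tilde X(s)$ be the projection of $X(s)$ onto the centered ball of radius $r_*(s)+\lambda$. This is an admissible path. With $\xi=(\eta-\lambda)_+$, its associated quantities satisfy
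\[
\tilde\eta=\eta-\xi,\qquad\eta'^2-\tilde\eta'^2=\xi'^2,\qquad\tilde\omega\le\omega,\qquad\|X-\tilde X\|=\xi.
\]
By \eqref{eq:identity}, $I(X)-I(\tilde X)\ge\frac12\int s^2\xi'^2ds$. Since $f(X)-f(\tilde X)\le\xi=\|X\|-\|\tilde X\|$, replacing $\|\cdot\|$ by $f$ in the running cost can only increase this difference. In the terminal cost, it changes the difference by at most $2S^2\zeta$, and only when $\|X(S)\|>\lambda$. Minimality of $X$, followed by the Cauchy--Schwarz and Markov inequalities and \eqref{eq:close}, gives
\[
\frac12\E\int_1^Ss^2\xi'^2\,ds\le2S^2\,\E\big[\zeta\mathbf 1_{\{\|X(S)\|>\lambda\}}\big]\le CS^2\lambda^{-1/2}.
\]
As $\xi(1)=0$, we have $\xi(S)^2\le\int s^2\xi'^2ds$. Therefore $\|\eta(S)\|_2\le\lambda+CS\lambda^{-1/4}\le CS^{4/5}$. By \eqref{eq:eta},
\begin{equation}\label{eq:eta2}
\|\eta(s)\|_2\le CS^{4/5}\qquad\text{for }s\ge S/2.
\end{equation}

\textbf{Proof of (iii).} Part (i) gives $R(S/2)=S/4+O(\sqrt S)$. Since $R_0\le C$, part (ii) then gives $Q(S/2)\ge S^2/4-CS^{3/2}$.

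For the reverse inequality, note that $\|Y\|^2=((sr)')^2+s^2\omega^2$ almost everywhere, and that $(sr_*)'=(S+1)/2-s$. By \eqref{eq:YN}, for almost every $s\in[S/2,S/2+\lambda]$,
\[
\|N(s)\|\le\|Y(s)\|+s-1\le\frac S2+2\lambda+|\eta|+s|\eta'|+s\omega.
\]
Take $L^2(\mathbb P)$ norms and average over this interval. Since $Q$ is non-decreasing, \eqref{eq:close} and \eqref{eq:eta2} give
\[
\sqrt{Q(S/2)}\le\frac S2+2\lambda+CS^{4/5}+\frac{CS}{\sqrt\lambda}\le\frac S2+CS^{4/5}.
\]
This proves (iii).

Finally, consider the cold start. Each $F_t$ is even, so uniqueness in \eqref{eq:mild} makes $w_t$ odd. Since $Z_0=0$, we get $\M_0=p_0=-w_0(0)=0$, as claimed before the theorem. \qed

\section{Proof of Proposition~\ref{prop:discrete}}\label{app:discrete}

Since $\F^\epsilon_t\subset\F_t$, we have $\nu^\epsilon\in\A$. By \eqref{eq:errorbound}, it suffices to show that $\|\nabla\J(\nu^\epsilon)\|_\A\to0$. Let $X$ be the path of $\nu^\epsilon$, and put
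\[
\Xi_t=\int_t^Tk_u\nabla f(X_u)\,du-c\nabla f(X_T).
\]
This process is bounded and Lipschitz in $t$, uniformly in $\epsilon$. Criticality means that $m_t\nu^\epsilon_t=\E[\Xi_t|\F^\epsilon_t]$, while the process in \eqref{eq:grad} is $p_t=\E[\Xi_t|\F_t]$.

Let $\tau=\epsilon\lfloor t/\epsilon\rfloor$. Then $\|m_t\nu_t^\epsilon-\E[\Xi_\tau|\F^\epsilon_\tau]\|\le C\epsilon$. Also, $p$ is the sum of a bounded martingale and a Lipschitz process, so orthogonality of martingale increments gives $\E\int_0^T\|p_t-p_\tau\|^2dt\le C\epsilon$. It remains to compare $\E[\Xi_\tau|\F^\epsilon_\tau]$ with $p_\tau$.

The variable $\Xi_\tau$ is a function of $\theta$ and the sampled data. Given $\theta$, the process $z$ is Markov. Hence $\E[\Xi_\tau|\theta,\F_\tau]$ is a bounded function of $\theta$ and the samples up to time $\tau$. The two conditional expectations are the integrals of this one function against the two posterior laws of $\theta$. They therefore differ by at most $C$ times the total variation distance between those laws.

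The posteriors are $\N(\thh_\tau,v_\tau I)$ and $\N(\thh^\epsilon_\tau,v^\epsilon_\tau I)$. Given $\theta$, the variables $z_{(j+1)\epsilon}-e^{-\epsilon}z_{j\epsilon}$ are independent with law $\N((1-e^{-\epsilon})\theta,\sigma^2(1-e^{-2\epsilon})I)$. Thus
\[
\frac1{v^\epsilon_\tau}=\frac1{v_0}+\frac{\tau\tanh(\epsilon/2)}{\epsilon\sigma^2},\qquad\E\|\thh^\epsilon_\tau-\thh_\tau\|^2=d\cdot(v^\epsilon_\tau-v_\tau).
\]
By \eqref{eq:filter}, $v^\epsilon_\tau-v_\tau\to0$ uniformly in $\tau\le T$, and both variances are at least $v_T>0$. The total variation distance therefore tends to zero in $L^2$, uniformly in $\tau$. This proves that $\nu^\epsilon\to\nust$. The excess risks converge uniformly because $f$ is Lipschitz. \qed

\end{document}
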